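\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\svmin}{\sigma_{\min}}
\newcommand{\conv}{\operatorname{conv}}

\title{On the Global Convergence of Gradient Descent for Deep ReLU Networks\\
with Linear Widths and Standard Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient descent on all layers, started from LeCun's or He's initialization,
drives the square loss of a ReLU network of any fixed depth to zero once the hidden layers have
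width $CN$. Here $N$ is the number of samples, which are sub-Gaussian of dimension between
$N^{\Omega(1)}$ and $N$. The best previous widths were $N^{1.25}$ for two layers and $N^3$ for
deep networks, the latter with a reduced output variance. For worst-case separated data we show
that one layer of nearly linear width is enough. In logarithmic dimension this gives
$N\,\mathrm{polylog}\,N$ parameters, which is optimal up to logarithms. These results follow from
a deterministic criterion that involves no smoothness assumption and does not ask the output layer
to dominate the others. Its proof replaces the descent lemma by a chain rule that holds on average
over many steps. The learning rate is constant and independent of the target accuracy. It is very
small in general, and inverse polynomial for two-layer networks and for narrow deep networks with
one wide layer on Gaussian data.
\end{abstract}

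\section{Introduction}
Gradient descent (GD) fits neural networks to arbitrary labels at widths far below those at which
it has been proved to do so, and the gap is especially large for deep ReLU networks.
Let $X\in\RR^{N\times n_0}$ have rows $x_1,\dots,x_N$, and let $Y\in\RR^{N\times n_L}$.
A network with $L\ge2$ layers and weights $\theta=(W_l)_{l=1}^L$, $W_l\in\RR^{n_{l-1}\times n_l}$, computes
\begin{equation}\label{eq:net}
 F_0=X,\qquad Z_l=F_{l-1}W_l,\qquad F_l=\sigma(Z_l)\ \ (l<L),\qquad F_L=Z_L,
\end{equation}
where $\sigma(z)=\max(z,0)$. The residual is $E=F_L-Y$ and the loss is $\Phi=\frac12\norm{E}^2$.
Throughout, $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_2$ is the operator norm,
and $\svmin(A)=\lambda_{\min}(AA^T)^{1/2}$.

If $J$ is the Jacobian of $F_L$, then $JJ^T$ is the Neural Tangent Kernel (NTK) \cite{JGH}, and
$\norm{\nabla\Phi}\ge\svmin(J)\norm{E}$. For a smooth model, GD therefore converges as soon as
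$\svmin(J)\ge\alpha$ on a ball of radius of order $\norm{E(\theta_0)}/\alpha$ \cite{OS19,LZB,Cha}.
For ReLU this argument breaks down, because $J$ is discontinuous and a step that crosses a kink need
not decrease the loss. Nguyen \cite{Ngu} avoids the difficulty by asking that the progress made by
the output layer outweigh the worst possible effect of the hidden layers. His theorem only needs
$n_{L-1}\ge N$, but its hypotheses are costly to meet at a random initialization. For LeCun's
initialization he needs width $N^2$ with two layers. For deep networks whose other hidden layers
have width $m$, he needs $n_{L-1}=\tilde\Omega(N^3\max(m,n_0)^3)$ and a smaller output variance.
Polaczyk and Cyranka \cite{PC} later reached $\tilde\Omega(N^{1.25})$ for two layers, with an
unspecified step size that depends on the target accuracy. We know of no improvement in the deep case.

In this paper we stop asking for descent at every step. Any long sequence of short steps is nearly
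straight on most blocks of some intermediate length. On such a block, convexity of $\sigma$ forces
the chain rule to hold approximately, however often the kinks are crossed. This is enough to recover
the criterion for smooth models. The hidden layers are then free to take part in training, and
any layer can be used to bound $\svmin(J)$.

\paragraph{Main Contributions.}
Theorem~\ref{thm:main} gives linear convergence under a lower bound on the NTK alone. In particular,
for small learning rates, the main theorem of \cite{Ngu} holds without the last of its three conditions.
At LeCun's or He's initialization and for any fixed depth, we obtain the following.
\begin{itemize}
\item Hidden layers of width $CN$ suffice for sub-Gaussian data (Corollary~\ref{cor:equal}).
For two layers, the learning rate can be of order $1/N^2$.
\item One layer of width $\tilde O(N\max(m,n_0))$ suffices for arbitrary separated data, where $m$ can be
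as small as $C\log N$ (Corollary~\ref{cor:single}). This is the cube root of the width in \cite{Ngu}.
\item For Gaussian data of dimension $m$, one layer of width $\tilde O(Nm^9)$ suffices for convergence
in polynomially many iterations (Corollary~\ref{cor:poly}).
\end{itemize}
In the first result for $L\ge3$, and in the second, the learning rate that our proof provides is
exponentially small. We do not know whether an inverse polynomial rate works at those widths.

\section{Main Result}\label{sec:main}
A \emph{pattern} at $\theta$ is a family $D=(D_l)_{l<L}$ of matrices with
$(D_l)_{ij}\in\partial\sigma((Z_l)_{ij})$. Thus an entry is $1$ or $0$ if the preactivation is positive
or negative, and is arbitrary in $[0,1]$ if it vanishes. The Jacobian $J(\theta,D)$ maps a direction
$(V_l)_{l=1}^L$ to $\dot F_L$, where
\begin{equation}\label{eq:jac}
 \dot F_0=0,\qquad \dot Z_l=\dot F_{l-1}W_l+F_{l-1}V_l,\qquad
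 \dot F_l=D_l\circ\dot Z_l\ \ (l<L),\qquad \dot F_L=\dot Z_L,
\end{equation}
and $\circ$ is the entrywise product. Let $\cJ(\theta)$ be the set of these maps over all patterns at $\theta$.
GD is the iteration
\[
 \theta_{k+1}=\theta_k-\eta J_k^TE_k,\qquad J_k\in\cJ(\theta_k),\quad E_k=E(\theta_k),
\]
which covers backpropagation with any convention for $\sigma'(0)$. We write $\rho_k=\norm{E_k}$ and
\[
 Q(R)=\{\theta:\norm{W_l-W_l^0}\le R\text{ for all }l\}.
\]

The block of $J$ belonging to $W_l$ has operator norm at most $\norm{F_{l-1}}_2\prod_{p>l}\norm{W_p}_2$.
For $\bar w\ge1$, put
\begin{equation}\label{eq:Gamma}
 U=\{\theta:\norm{W_l}_2\le\bar w\text{ for all }l\},\qquad \Gamma=2L(1+\norm{X})\bar w^L .
\end{equation}
Then $\norm{J}_2\le\Gamma$ on $U$. Changing one layer at a time shows that the full state
$u(\theta)=(\theta,(Z_l,F_l)_{l<L},F_L)$ is $\Gamma$-Lipschitz on $U$.

We begin with the averaged chain rule. The choice of scale in its proof is the classical pigeonhole
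argument of quantitative differentiation, see \cite{Che}.

\begin{lemma}\label{lem:chain}
Let $q\ge2$ be an integer and $K=q^{2q^4}$. Let $\theta_0,\dots,\theta_K\in U$ be any points with
$\norm{u(\theta_{s+1})-u(\theta_s)}\le\ell$, and let $J_s\in\cJ(\theta_s)$. Then $\{0,\dots,K-1\}$ can be
split into blocks $I=\{a,\dots,a+B-1\}$ of a common length $B$ such that
\[
 \sum_I\frac1B\sum_{s\in I}\norm{\Delta_IF_L-J_s\Delta_I\theta}\le\Gamma K\ell\Big(\frac{10}{q}+K\ell\Big),
\]
where $\Delta_I$ denotes the increment from time $a$ to time $a+B$.
\end{lemma}

\begin{proof}
Write $u_s=u(\theta_s)$ and $v_s=u_{s+1}-u_s$. Let $P_T$ replace a sequence by its averages over
consecutive blocks of length $T$. For $T=q^{2j}$ with $0\le j\le q^4$, these are nested orthogonal
projections, so $\sum_{j<q^4}\norm{P_{q^{2j}}v-P_{q^{2j+2}}v}^2\le K\ell^2$. Take the smallest term.
By Cauchy--Schwarz, we get lengths $T$ and $B=q^2T$ with
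\[
 \sum_{s<K}\norm{(P_Tv-P_Bv)_s}\le K\ell/q^2 .
\]
For $s\in I$ put $t=(s-a)/B$, and let $e_I=\max_{s\in I}\norm{u_s-u_a-t\Delta_Iu}$. The vector inside
this norm is $\sum_{a\le r<s}(v-P_Bv)_r$. The corresponding sum of $v-P_Tv$ has norm at most $2T\ell$,
since complete blocks of length $T$ contribute zero. Hence
\begin{equation}\label{eq:flat}
 \sum_Ie_I\le 3K\ell/q^2 .
\end{equation}

Fix $I$, drop it from the notation $\Delta_I$, and fix $s\in I$ with $1/q\le t\le1-1/q$. Let $D$ be the
pattern of $J_s$. Consider one entry $z$ of $Z_l$, and the matching entries $f$ of $F_l$ and $d$ of $D_l$.
Write $z_s=z_a+t\Delta z+\psi$ and $f_s=f_a+t\Delta f+\varphi$. The subgradient inequality
$f_r\ge f_s+d(z_r-z_s)$ at $r=a+B$ and at $r=a$ reads
\[
 (1-t)(\Delta f-d\Delta z)\ge\varphi-d\psi,\qquad -t(\Delta f-d\Delta z)\ge\varphi-d\psi .
\]
So $|\Delta f-d\Delta z|\le q(|\varphi|+|\psi|)$, and therefore
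$\norm{\Delta F_l-D_l\circ\Delta Z_l}\le2qe_I$. With superscripts denoting time, we also have
\[
 \Delta Z_l-\Delta F_{l-1}W_l^s-F_{l-1}^s\Delta W_l
 =\Delta F_{l-1}(W_l^{a+B}-W_l^s)+(F_{l-1}^a-F_{l-1}^s)\Delta W_l,
\]
whose norm is at most $(B\ell)^2$. Compare these two estimates with \eqref{eq:jac} at $\theta_s$ in the
direction $\Delta\theta$. This gives
\[
 \|\Delta F_l-\dot F_l\|\le\bar w\|\Delta F_{l-1}-\dot F_{l-1}\|+2qe_I+(B\ell)^2,
\]
and so $\norm{\Delta F_L-J_s\Delta\theta}\le\Gamma(2qe_I+(B\ell)^2)$. The remaining indices $s$ form at most
a fraction $2/q$ of $I$, and for them this norm is at most $2\Gamma B\ell$. Summing over $I$ and using
\eqref{eq:flat} finishes the proof.
\end{proof}

We can now state the convergence criterion.

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:net} with arbitrary widths and data. Let $\alpha,\Lambda_1,\dots,\Lambda_L>0$ and
\[
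 \mathcal B=\Big\{\theta:\ \norm{W_l-W_l^0}\le\frac{4\rho_0}{\alpha}\min\Big(1,\frac{\Lambda_l}{\alpha}\Big)
 \text{ for all }l\Big\}.
\]
Assume that at every $\theta\in\mathcal B$,
\begin{align}
 \norm{F_{l-1}}_2\prod_{p>l}\norm{W_p}_2&\le\Lambda_l\quad\text{for all }l,\label{eq:upper}\\
 \svmin(J)&\ge\alpha\quad\text{for all }J\in\conv\cJ(\theta).\label{eq:lower}
\end{align}
\begin{enumerate}
\item[(i)] There is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ and every $k\ge0$,
\[
 \Phi(\theta_k)\le2e^{-\eta\alpha^2k}\,\Phi(\theta_0).
\]
\item[(ii)] Suppose also that, for some $\tau\in(0,\infty]$,
\begin{equation}\label{eq:jump}
 \norm{J-J'}_2\le\alpha/2\quad\text{whenever }J\in\cJ(\theta),\ J'\in\cJ(\theta'),\
 \theta,\theta'\in\mathcal B,\ \norm{\theta-\theta'}\le\tau .
\end{equation}
Let $\Lambda^2=\sum_l\Lambda_l^2$. Then for $0<\eta\le\min\big(\frac1{2\Lambda^2},\frac{\tau}{\Lambda\rho_0}\big)$
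we have $\Phi(\theta_k)\le(1-\eta\alpha^2/2)^k\,\Phi(\theta_0)$.
\end{enumerate}
In both cases the iterates stay in $\mathcal B$ and converge to a point of zero loss.
\end{theorem}

\begin{proof}
GD stops if the residual vanishes, so we may divide by residual norms.

(i) There is $\varepsilon\in(0,1]$ such that $\svmin(\bar J)\ge0.995\alpha$ for every convex combination
$\bar J$ of Jacobians taken within distance $\varepsilon$ of a single point of $\mathcal B$. Otherwise, take
counterexamples with $\varepsilon\to0$. By Carath\'eodory's theorem they have a bounded number of terms.
The set $\mathcal B$ is compact, the graph of $\partial\sigma$ is closed, and $J(\theta,D)$ is continuous.
So a subsequence converges to a counterexample to \eqref{eq:lower}.

Use \eqref{eq:Gamma} with $\bar w=\max_l\norm{W_l^0}_2+4\rho_0/\alpha+1$, and note that $\alpha\le\Gamma$. Set
\[
 q=\lceil400\,\Gamma^3/\alpha^2\rceil,\qquad K=q^{2q^4},\qquad
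 \eta_0=\frac{\varepsilon}{2qK\Gamma^2(1+\rho_0)},\qquad h=K\eta .
\]

\emph{One epoch.} Consider $K$ steps that start from $\theta_k\in\mathcal B$ with $r:=\rho_k\le\rho_0$.
Put $r'=\rho_{k+K}$ and $S=\norm{\theta_{k+K}-\theta_k}$. We claim that
\begin{equation}\label{eq:epoch}
 r-r'\ge\tfrac34\max(\alpha S,\ \alpha^2hr).
\end{equation}
Let $\ell=2\eta\Gamma^2r$, so that $K\ell\le\min(\varepsilon,r)/q$. A step from a point of $U$ with residual
norm at most $2r$ has length at most $\ell/\Gamma$. By induction, the epoch stays in $U$, each step moves $u$
by at most $\ell$, and
\begin{equation}\label{eq:within}
 \norm{\theta_s-\theta_k}\le K\ell/\Gamma\le\min(\varepsilon,r/\alpha),\qquad
 \norm{E_s-E_k}\le K\ell\le r/q\qquad(k\le s\le k+K).
\end{equation}
Let $\bar J$ be the average of the $K$ Jacobians used in the epoch. Then
\begin{equation}\label{eq:move}
 S\ge h\norm{\bar J^TE_k}-h\Gamma r/q\ge0.99\,\alpha hr .
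\end{equation}
Now take the blocks of Lemma~\ref{lem:chain}. Since $\Delta_I\theta=-\eta\sum_{s\in I}J_s^TE_s$,
Cauchy--Schwarz gives
\[
 \sum_I\frac1B\sum_{s\in I}\ip{E_s}{J_s\Delta_I\theta}=-\sum_I\frac{\norm{\Delta_I\theta}^2}{\eta B}\le-\frac{S^2}{h}.
\]
Replacing $E_s$ by $E_k$ changes the left side by at most $\Gamma K\ell r/q$. By the lemma, replacing
$J_s\Delta_I\theta$ by $\Delta_IF_L$ then changes it by at most $11\,\Gamma K\ell r/q$. The resulting sum is
$\ip{E_k}{E_{k+K}-E_k}$. Adding $\frac12\norm{E_{k+K}-E_k}^2\le\Gamma K\ell r/q$, we obtain
\[
 \frac{r'^2-r^2}{2}\le-\frac{S^2}{h}+\frac{26\,\Gamma^3hr^2}{q}\le-0.93\,\frac{S^2}{h},
\]
by \eqref{eq:move} and the choice of $q$. As $(r^2-r'^2)/2\le r(r-r')$, another use of \eqref{eq:move} gives
$r-r'\ge0.9\,\alpha S\ge0.89\,\alpha^2hr$. This proves \eqref{eq:epoch}.

\emph{All epochs.} Suppose that $\theta_0,\dots,\theta_{jK}\in\mathcal B$. Then \eqref{eq:epoch} applies in turn
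to the epochs starting at $0,K,\dots,jK$. Together with \eqref{eq:within}, it gives for $jK\le k\le(j+1)K$
\[
 \norm{\theta_k-\theta_0}\le\frac{4(\rho_0-\rho_{jK})}{3\alpha}+\frac{\rho_{jK}}{\alpha},\qquad
 \eta\sum_{s<k}\rho_s\le2h\sum_{i\le j}\rho_{iK}\le\frac{8\rho_0}{3\alpha^2}.
\]
In particular,
\begin{equation}\label{eq:travel}
 \norm{\theta_k-\theta_0}\le\frac{4\rho_0}{\alpha},\qquad \eta\sum_{s<k}\rho_s\le\frac{4\rho_0}{\alpha^2}.
\end{equation}
If all earlier iterates lie in $\mathcal B$, then $\norm{W_l^k-W_l^0}\le\Lambda_l\,\eta\sum_{s<k}\rho_s$ by
\eqref{eq:upper}, and so \eqref{eq:travel} implies $\theta_k\in\mathcal B$. Hence the iterates never leave
$\mathcal B$. From \eqref{eq:epoch} and \eqref{eq:within} we get
$\rho_k\le(1+1/q)\exp(-\frac34\alpha^2(\eta k-h))\rho_0$. This gives the stated rate, because
$\alpha^2h\le1/q$ and $q\ge400$.

(ii) Let $g_s=J_s^TE_s$, so that $\alpha\rho_s\le\norm{g_s}\le\Lambda\rho_s$ when $\theta_s\in\mathcal B$.
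Suppose that $\theta_s,\theta_{s+1}\in\mathcal B$ and $\rho_s\le\rho_0$. The segment between these points lies in
$\mathcal B$ and has length at most $\tau$. Along it $F_L$ is piecewise polynomial, and its derivative on each
piece is given by \eqref{eq:jac}. Integrating, we get $\norm{E_{s+1}-E_s}\le\eta\Lambda\norm{g_s}$ and, by
\eqref{eq:jump}, $\norm{E_{s+1}-E_s+\eta J_sg_s}\le\frac12\eta\alpha\norm{g_s}$. Thus
\[
 \Phi(\theta_{s+1})-\Phi(\theta_s)\le-\eta\norm{g_s}^2+\tfrac12\eta\alpha\rho_s\norm{g_s}
 +\tfrac12\eta^2\Lambda^2\norm{g_s}^2\le-\tfrac14\eta\norm{g_s}^2 .
\]
This gives the contraction factor $1-\eta\alpha^2/2$, and also $\eta\norm{g_s}\le4(\rho_s-\rho_{s+1})/\alpha$.
So if $\theta_0,\dots,\theta_{k-1}\in\mathcal B$, then
\[
 \eta\sum_{s<k}\norm{g_s}\le\frac{4(\rho_0-\rho_{k-1})}{\alpha}+\eta\Lambda\rho_{k-1}\le\frac{4\rho_0}{\alpha}.
\]
This implies \eqref{eq:travel}, and hence $\theta_k\in\mathcal B$ as before.

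In both cases the step lengths are summable, so the iterates converge.
\end{proof}

Let us compare this with Theorem 2.2 of \cite{Ngu}. There, $\alpha_0=\svmin(F_{L-1}^0)$ and
$\bar\lambda_l=\norm{W_l^0}_2+C_l$ for arbitrary $C_l>0$. Put $\alpha=\alpha_0/2$ and
$\Lambda_l=\norm{X}\prod_{p\ne l}\bar\lambda_p$. The three conditions of that theorem then read
\[
 \frac{4\rho_0\Lambda_l}{\alpha^2}\le C_l\ \text{ for all }l,\qquad
 \frac{4\rho_0}{\alpha^2\bar\lambda_L}\sum_{l<L}\Lambda_l^2\le\alpha,\qquad
 \sum_{l<L}\Lambda_l^2\le\frac{\alpha^2}{4}.
\]
The first gives $\norm{W_l}_2\le\bar\lambda_l$ on $\mathcal B$, and hence \eqref{eq:upper}. The second gives
$\|F_{L-1}-F_{L-1}^0\|\le\alpha$, and hence $\svmin(F_{L-1})\ge\alpha$ on $\mathcal B$. This implies
\eqref{eq:lower}, because all $J\in\conv\cJ(\theta)$ share the block $V_L\mapsto F_{L-1}V_L$. So the third
condition is not needed for linear convergence; what it buys is an explicit learning rate.
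Theorem~\ref{thm:main} also shrinks the region to be controlled by the factor $\Lambda_l/\alpha$ whenever this
exceeds one, and it lets any layer supply \eqref{eq:lower}. The applications use all three gains.

\section{Applications of Theorem~\ref{thm:main}}\label{sec:apps}
From now on, the entries of $W_l^0$ are independent $\mathcal N(0,\beta/n_{l-1})$ variables for every $l\le L$.
The cases $\beta=1$ and $\beta=2$ are LeCun's and He's initializations. We assume $N\ge2$ and
\[
 n_0/b\le\norm{x_i}^2\le bn_0,\qquad \norm{Y}^2\le bN
\]
for a constant $b\ge2$. Positive constants $c,C$ may change from line to line. They depend only on
$L,n_L,\beta,b$ and on the parameter $\gamma\in(0,1)$ below. The constant in each width condition is chosen last.
Fix $\delta\in(0,\frac12)$ and put $\bar N=N\log(e/\delta)$. Each proof excludes a bounded number of events, and
each of them has probability at most a small multiple of $\delta$.

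Write $z_l$ and $f_l$ for the preactivation and feature vectors of a single input. If all hidden widths are at
least $C\log(N/\delta)$, the usual Gaussian and Bernstein bounds \cite{Ver} let us assume that
\begin{equation}\label{eq:good}
 \norm{W_l^0}_2\le C\big(1+\sqrt{n_l/n_{l-1}}\big),\qquad
 cn_l\le\norm{f_l^0(x_i)}^2\le Cn_l\ \ (l<L),\qquad \rho_0^2\le C\bar N .
\end{equation}
For the last bound, note that given the hidden layers, $F_L^0$ is Gaussian with $\E\|F_L^0\|^2\le CN$.
On $Q(R)$ we have
\begin{equation}\label{eq:forward}
 \norm{z_l-z_l^0}\le\norm{W_l}_2\norm{f_{l-1}-f_{l-1}^0}+R\norm{f_{l-1}^0}.
\end{equation}
We always work on a set $Q(R)$ with $R\ge4\rho_0/\alpha$, which contains $\mathcal B$, and take for $\Lambda_l$
the maximum of the left side of \eqref{eq:upper} over $Q(R)$. Only \eqref{eq:lower} and \eqref{eq:jump} then
remain to be checked.

For $H\in\RR^{N\times d}$ with nonzero rows, let $\hat H$ be $H$ with its rows normalized and let
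$G=\hat H\hat H^T$. Define
\[
 \mu(H)=\max_{i\ne j}|G_{ij}|,\qquad
 \lambda(H)=\lambda_{\min}\big(\E\,\sigma(Hw)\sigma(Hw)^T\big),\quad w\sim\mathcal N(0,I_d/d).
\]
We recall the standard Hermite argument for bounding $\lambda(H)$, see \cite{OS20,PSG,NM}.
For a standard Gaussian vector $g$,
\begin{equation}\label{eq:hermite}
 \E\,\sigma(\hat Hg)\sigma(\hat Hg)^T=\sum_{k\ge0}\hat\sigma_k^2\,G^{\circ k},\qquad
 \sum_{k\ge0}\hat\sigma_k^2=\frac12,
\end{equation}
where $\hat\sigma_k^2=((k-3)!!)^2/(2\pi k!)\ge ck^{-5/2}$ for even $k\ge2$. Each $G^{\circ k}$ is positive
semidefinite. By Gershgorin's theorem, its eigenvalues lie in $[\frac12,\frac32]$ once $N\mu(H)^k\le\frac12$.
Summing over even $k\ge C\log N$ shows that, if all rows have squared norm at least $cd$, then
\begin{equation}\label{eq:kernel}
 \mu(H)\le1-c\quad\Longrightarrow\quad\lambda(H)\ge c\log^{-3/2}N .
\end{equation}

\subsection{Hidden Layers of Equal Width: Width $N$ Suffices}

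\begin{corollary}\label{cor:equal}
Let $n_1=\dots=n_{L-1}=n$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\mu(X)\le N^{-\gamma}$ and $n\ge C\big(\bar N+\sqrt{\bar N}\norm{X}_2\big)$. In this case put $\lambda=1$.
\item[(b)] $\lambda:=\min(1,\lambda(X))>0$ and
$n\ge C\lambda^{-1}\big(N\log^2\frac{N}{\lambda\delta}+\sqrt{\bar N}\norm{X}_2\big)$.
\end{enumerate}
Then, with probability at least $1-\delta$, every sufficiently small $\eta>0$ gives
$\Phi(\theta_k)\le2e^{-c\eta\lambda nk}\Phi(\theta_0)$ for all $k$. If moreover $L=2$ and
$n\ge C\norm{X}_2^2/\lambda$, this holds for every $\eta\le c/(Nn)$.
\end{corollary}

Take the data model of \cite{PC}: independent samples of norm $\sqrt{n_0}$ and bounded sub-Gaussian norm, with
$N^{3\gamma}\le n_0\le N$. With probability tending to one, $\norm{X}_2^2\le CN$ and
$\mu(X)\le C\sqrt{\log N/n_0}\le N^{-\gamma}$. So for fixed $\delta$, width $n=CN$ suffices at every fixed depth,
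with no logarithmic factor.

The proof uses the fact that backpropagation through a wide network is stable under perturbations of constant
size. Estimates of this kind go back to \cite{ALS}; we prove the version that we need. For a single input,
patterns are written as diagonal matrices.

\begin{lemma}\label{lem:back}
Consider a network with $k\le L$ weight matrices, initialized as above. Let its input dimension and hidden widths
equal $d$, and let it have at most $n_L$ outputs. Fix an input $x$ with $cd\le\norm{x}^2\le Cd$. For given
weights, input and pattern, write $A=W_1D_1W_2\cdots D_{k-1}W_k$, and let $A^0$ be its value at $x$ and the
initial weights. There are constants $R_0,c_0\in(0,1)$ such that, with probability at least $1-Ce^{-cd}$,
\[
 \svmin\big((A^0)^T\big)\ge2c_0\qquad\text{and}\qquad\norm{A-A^0}\le c_0
\]
for all weights in $Q(R_0)$, all inputs within distance $R_0\sqrt d$ of $x$, and all their patterns.
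\end{lemma}

\begin{proof}
Fix a small $R>0$. The events below fail with probability exponentially small in $d$, at a rate that depends on
$R$. The constants in the estimates themselves do not depend on $R$. Assume the first two bounds of
\eqref{eq:good}. Put $B_k=I$, $A_l=W_lB_l$ and $B_{l-1}=D_{l-1}A_l$, with $D_0=I$. Then $A=A_1=B_0$.

Let $\Pi$ be the orthogonal projection onto $f_{l-1}^0$, let $\tilde W$ be an independent copy of $W_l^0$, and set
$\hat W=(I-\Pi)W_l^0+\Pi\tilde W$. The pair $(D_{l-1}^0,B_l^0)$ depends on $W_l^0$ only through $\Pi W_l^0$.
Hence $\hat W$ is independent of this pair, and it has the law of $W_l^0$. By homogeneity,
$\|\Pi W_l^0B_l^0\|=\|z_k^0\|/\|f_{l-1}^0\|$. The output $z_k^0$ is conditionally Gaussian with bounded variance,
and $\Pi\tilde WB_l^0$ is conditionally Gaussian with mean square norm at most $C/d$. So we may assume
\[
 \|A_l^0-\hat WB_l^0\|\le R .
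\]
Given the pair, $\hat WB_l^0$ has the law of $\sqrt{\beta/d}\;\Xi\,((B_l^0)^TB_l^0)^{1/2}$, where $\Xi$ is a
standard Gaussian matrix with $d$ rows and at most $n_L$ columns. This has two consequences.

First, $D_{l-1}^0$ selects at least $d/3$ rows, and these rows of $\Xi$ have least singular value at least
$c\sqrt d$. Thus $\svmin((B_{l-1}^0)^T)\ge c\,\svmin((B_l^0)^T)-R$. By induction, $\svmin((A^0)^T)\ge c-CR$.

Second, let $s=C\sqrt R$. A union bound over subsets shows that any $sd$ rows of $\Xi$ have total squared norm at
most $Csd\log(e/s)$. So any $C\sqrt R\,d$ rows of $A_l^0$ form a matrix of norm at most $CR^{1/5}$.

Now move the weights within $Q(R)$ and the input by at most $R\sqrt d$. By \eqref{eq:forward},
$\|z_l-z_l^0\|\le CR\sqrt d$, so at most $CRd$ coordinates move by $\sqrt R$ or more. The coordinates of $z_l^0$
are conditionally independent Gaussians of variance at least $c$, so at most $C\sqrt R\,d$ of them lie in
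$[-\sqrt R,\sqrt R]$. On all other coordinates, $D_l=D_l^0$. Hence $\|(D_l-D_l^0)A_{l+1}^0\|\le CR^{1/5}$.
The identity
\[
 A_l-A_l^0=(W_l-W_l^0)D_lA_{l+1}+W_l^0D_l(A_{l+1}-A_{l+1}^0)+W_l^0(D_l-D_l^0)A_{l+1}^0
\]
and the bound $\|A_k-A_k^0\|\le R$ now give $\|A-A^0\|\le CR^{1/5}$. Take $R=R_0$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
The columns of $F_1^0$ are independent copies of $\xi=\sigma(Xw)$ with $w\sim\mathcal N(0,\beta I/n_0)$.
We first show that
\begin{equation}\label{eq:first}
 \svmin(F_1^0)^2\ge c\lambda n .
\end{equation}

In case (a) we use the small-ball inequality of \cite{KM}, in the form of \cite[Proposition 5.1]{Tro15}.
Let $\chi_1,\dots,\chi_n\in\RR^N$ be i.i.d.\ with $\E\chi\chi^T=I$ and $\PP(|\ip{\chi}{v}|\ge2t)\ge p$ for all unit
vectors $v$. Then, with probability at least $1-e^{-s^2/2}$,
\[
 \inf_{\norm v=1}\Big(\sum_j\ip{\chi_j}{v}^2\Big)^{1/2}\ge tp\sqrt n-2\sqrt N-ts .
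\]
Fix an even $k_0\ge2/\gamma$. The term $k=k_0$ of \eqref{eq:hermite} gives $\E\xi\xi^T\succeq cI$.
Let $\phi(g)=\langle v,\sigma(\hat Xg)\rangle$, with $v$ scaled so that $\norm{\phi}_{L^2}=1$, and let $\phi_0$ be
its projection onto the polynomials of degree at most $k_0$. By \eqref{eq:hermite},
$\norm{\phi_0}_{L^2}^2\ge\hat\sigma_{k_0}^2\norm v^2/2$ and $\norm{\phi-\phi_0}_{L^2}^2\le\norm v^2$.
Hence $\norm{\phi_0}_{L^2}\ge c$. H\"older's inequality and Gaussian hypercontractivity give
\[
 c\le\E\phi\phi_0\le2t+\norm{\phi_0}_{L^4}\,\PP(|\phi|\ge2t)^{1/4}\le2t+3^{k_0/2}\,\PP(|\phi|\ge2t)^{1/4}.
\]
So the small-ball inequality applies to $\chi=(\E\xi\xi^T)^{-1/2}\xi$ with constants $t$ and $p$.
Taking $s=p\sqrt n/2$ proves \eqref{eq:first}.

In case (b) we use the matrix Chernoff bound \cite{Tro12}. Consider a sum of independent positive semidefinite
$N\times N$ matrices of norm at most $T$, whose mean has least eigenvalue $\nu$. The sum has least eigenvalue at
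least $\nu/2$ with probability at least $1-Ne^{-\nu/(8T)}$. The variable $\norm\xi^2$ has sub-exponential norm at
most $CN$. So for $T=CN\log(N/\lambda)$ we have $\E\norm\xi^2\mathbf 1\{\norm\xi^2>T\}\le\beta\lambda/2$.
Applying the bound to the matrices $\xi\xi^T\mathbf 1\{\norm\xi^2\le T\}$ proves \eqref{eq:first}.

Let $\alpha=c_1\sqrt{\lambda n}$ for a small constant $c_1$, and let
$R=4\rho_0/\alpha\le C\sqrt{\bar N/(\lambda n)}$. The width condition ensures that $R\le R_0$ and that, on $Q(R)$,
\[
 \norm{F_1-F_1^0}\le\norm X_2R\le\min\big(\tfrac12\svmin(F_1^0),\ R_0\sqrt n\big).
\]
Condition on $W_1^0$. For each $i$, apply Lemma~\ref{lem:back} to the network $(W_2,\dots,W_L)$ with input
$f_1^0(x_i)$. Let $\theta\in Q(R)$ and $J\in\conv\cJ(\theta)$, and let $V\in\RR^{N\times n_L}$ have rows $v_i$.
Following \cite{NM}, we look at the component of $J^TV$ that belongs to $W_2$. It equals $F_1^TM$, where the rows
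$m_i$ of $M$ satisfy $W_2m_i=\bar A_iv_i$. Here $\bar A_i$ is a convex combination of matrices $A$ of the lemma
for the $i$th input. Thus $\norm{W_2m_i}\ge c_0\norm{v_i}$. Since $\norm{W_2}_2\le C$, we get
\[
 \norm{J^TV}\ge\svmin(F_1)\norm M\ge c\sqrt{\lambda n}\norm V,
\]
with $c$ independent of $c_1$. This is \eqref{eq:lower}, and Theorem~\ref{thm:main}(i) applies.

If $L=2$, the first block of $J$ has norm at most $C\norm X_2$, and the second varies by at most $2R\norm X_2$
over $Q(R)$. So \eqref{eq:jump} holds with $\tau=\infty$ when $n\ge C\norm X_2^2/\lambda$. As $\Lambda^2\le CNn$,
Theorem~\ref{thm:main}(ii) gives the last claim.
\end{proof}

\subsection{Arbitrary Separated Data: One Layer of Nearly Linear Width Suffices}
We turn to the architecture of \cite{Ngu}, in which only the last hidden layer is wide.

\begin{corollary}\label{cor:single}
Let $L\ge3$ and $\mu(X)\le1-\gamma$. Let $m\le n_l\le bm$ for $1\le l\le L-2$, where $m\ge C\log(N/\delta)$.
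Put $\bar m=\max(m,n_0)$, and assume that
\[
 n:=n_{L-1}\ge CN\bar m\log^5(N\bar m/\delta).
\]
Then, with probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:main}(i) holds with
$\alpha^2=cn\log^{-3/2}N$. This remains true if the variance of $W_L^0$ is reduced.
\end{corollary}

Corollary 3.2 of \cite{Ngu} needs width $\tilde\Omega(N^3\bar m^3)$ and output variance $n^{-4/3}$. It also needs
i.i.d.\ data with Lipschitz concentration and total variance of order $n_0$. Such data are separated with high
probability when $n_0\ge C\log(N/\delta)$. Indeed, the distance from $x_j$ to the line through $x_i$ is a
$1$-Lipschitz function of $x_j$ with mean square at least $cn_0-C$.

If $m$ and $n_0$ are of order $\log N$, the network in Corollary~\ref{cor:single} has $O(N\log^7N)$ parameters.
This is optimal up to the logarithms. With fewer than $N$ parameters, the image of the locally Lipschitz map
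$\theta\mapsto F_L$ has measure zero, so almost no label matrix can be fitted.

The difficulty in the proof is that the input of the wide layer moves during training, by too much for Weyl's
inequality to help. We show instead that one random layer works for all inputs at once.

\begin{lemma}\label{lem:universal}
Let $W\in\RR^{d\times n}$ have independent $\mathcal N(0,\beta/d)$ entries, with $n\ge C\log(1/\delta)$.
With probability at least $1-\delta$, every $H\in\RR^{N\times d}$ satisfies
\[
 \svmin(\sigma(HW))^2\ge cn\lambda(H)-C\norm H^2\log^3(n/\delta).
\]
\end{lemma}

\begin{proof}
We use Theorem 1 of \cite{SST} for the square loss with zero labels. Let $\mathcal F$ be a class of functions
bounded by $1$ whose Rademacher complexity on any $n'$ points is at most $\mathcal R$. For i.i.d.\ points
$u_1,\dots,u_{n'}$, with probability at least $1-\delta$, all $\phi\in\mathcal F$ satisfy
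\[
 \E\phi^2\le\frac2{n'}\sum_j\phi(u_j)^2+C\Big(\mathcal R^2\log^3n'+\frac{\log(1/\delta)}{n'}\Big).
\]
Let $\mathcal F$ be the absolutely convex hull of the functions $u\mapsto\sigma(\ip hu)$ on the unit sphere, with
$\norm h\le1$. The contraction inequality gives $\mathcal R\le2/\sqrt{n'}$.

The directions $u_j$ of the columns of $W$ are uniform on the sphere and independent of their lengths. With
probability at least $1-e^{-cn}$, there are $n'\ge n/4$ columns of squared length at least $\beta/4$.
Apply the above inequality to their directions. Let $v$ be a unit vector and $\phi(u)=\ip v{\sigma(Hu)}$.
Since $\sum_i|v_i|\norm{H_{i:}}\le\norm H$, we have $\phi/\norm H\in\mathcal F$. By homogeneity,
$\E\phi^2\ge\lambda(H)$ and $\|\sigma(HW)^Tv\|^2\ge\frac\beta4\sum_j\phi(u_j)^2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
We first check that the narrow layers preserve separation. Let $\kappa(t)=2\sum_k\hat\sigma_k^2t^k$.
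If $|t|\le1-\gamma$, then $|\kappa(t)|\le\kappa(1-\gamma)<1$. By \eqref{eq:hermite} and Bernstein's inequality, a
random layer of width at least $m$ maps two vectors with cosine $t$ to two vectors whose cosine is within
$(1-\kappa(1-\gamma))/2$ of $\kappa(t)$, except with probability $Ce^{-cm}$. A union bound over pairs and an
induction over layers give $\mu(F_{L-2}^0)\le1-c$.

Let $\alpha^2=c_1n\log^{-3/2}N$ for a small constant $c_1$, and set
\begin{equation}\label{eq:R}
 R^2=C\bar N\log^{3/2}N/n,
\end{equation}
with $C\ge1$ such that $R\ge4\rho_0/\alpha$ under \eqref{eq:good}. The width condition makes $R^2\bar m$ smaller
than any given constant. Let $\theta\in Q(R)$ and $H=F_{L-2}(\theta)$. By \eqref{eq:forward}, each row of $H$ is
within $CR\sqrt{\bar m}$ of its initial value. So the rows of $H$ have squared norm of order $m$, and
$\mu(H)\le1-c$. By \eqref{eq:kernel} and Lemma~\ref{lem:universal},
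\[
 \svmin\big(\sigma(HW_{L-1}^0)\big)^2\ge cn\log^{-3/2}N-CNm\log^3(n/\delta)\ge4\alpha^2 .
\]
Finally, $\|F_{L-1}(\theta)-\sigma(HW_{L-1}^0)\|\le\norm HR\le C\sqrt{Nm}\le\alpha$. Hence
$\svmin(F_{L-1})\ge\alpha$ on $Q(R)$, which implies \eqref{eq:lower}. The output layer was used only in the bound
on $\rho_0$.
\end{proof}

\subsection{Gaussian Data: An Inverse Polynomial Learning Rate Suffices}
For Gaussian inputs, few samples can be close to the kink of a neuron at the same time. This gives
\eqref{eq:jump}, and with it a polynomial running time.

\begin{corollary}\label{cor:poly}
Let $L\ge3$, $n_0=\dots=n_{L-2}=m$ and $n_{L-1}=n$. Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_m)$
vectors, and let $Y$ be arbitrary with $\norm Y^2\le bN$. Assume that
\[
 m\ge C\log(n/\delta),\qquad n\ge CNm^9\log^7(N/\delta).
\]
Then, with probability at least $1-\delta$, for every $\eta\le n^{-L-9}$ and every $k$,
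\[
 \Phi(\theta_k)\le\big(1-c\eta n\log^{-3/2}N\big)^k\,\Phi(\theta_0).
\]
\end{corollary}

With $m$ of order $\log N$, a deep ReLU network with $N\,\mathrm{polylog}\,N$ parameters is thus trained from
standard initialization to loss $\epsilon$ in $\mathrm{poly}(N)\log(1/\epsilon)$ iterations. We have not
optimized the exponents.

\begin{proof}
We may assume that $m/2\le\norm{x_i}^2\le2m$, that $\mu(X)\le\frac12$, and that all columns of $W_{L-1}^0$ have
norm at most $C$. The previous proof then gives \eqref{eq:lower} on $Q(R)$, with $R\le R_0$ as in \eqref{eq:R}.
By \eqref{eq:good}, $\Lambda\le C\sqrt{Nn}$ and $\Lambda\rho_0\le n^2$. Put $\zeta=n^{-L-6}$ and $\tau=\zeta/n$.
It remains to verify \eqref{eq:jump}. We say that a sample is \emph{critical} for a neuron if its preactivation
there has absolute value at most $\zeta$.

\emph{Step 1: few samples are critical.} We claim that, at every $\theta\in Q(R)$,
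\begin{enumerate}
\item[(A)] each neuron of layer $L-1$ has at most $Cm^2$ critical samples;
\item[(B)] at most $Cm^2$ samples are critical for some neuron of layers $1,\dots,L-2$.
\end{enumerate}
The preactivation $z(x;\vartheta)$ of a hidden neuron is the output of a network as in Lemma~\ref{lem:back}, with
$d=m$ and at most $Lm^2$ parameters $\vartheta$. Take a union bound over neurons and samples. We may then assume
that $\norm A\ge c_0$ for every neuron, at every $x_i$, for all weights in $Q(R)$.

Condition on $\theta_0$ and fix $\vartheta$. The function $z(\cdot\,;\vartheta)$ is piecewise linear, with at most
$(m+1)^L$ pieces on any line, and its gradient equals $A$ almost everywhere. Where the gradient has norm at least
$c_0$, some partial derivative has size at least $c_0/\sqrt m$. Integrating along the coordinate directions, we
get for $x\sim\mathcal N(0,I_m)$
\[
 \PP\big(|z(x;\vartheta)|\le2\zeta,\ \norm{\nabla_xz(x;\vartheta)}\ge c_0\big)
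 \le m(m+1)^L\,\frac{4\zeta\sqrt m}{c_0}\le\frac1{LmNn}.
\]
So the probability that at least $k$ of the samples lie in this set is at most $n^{-k}$. The same holds for the
union of these sets over all neurons of layers $1,\dots,L-2$.

The range of $\vartheta$ has a $\tau$-net of size $n^{Cm^2}$ that depends only on $\theta_0$. So does the range of
$(W_1,\dots,W_{L-2})$. Take a union bound over these nets and over the $n$ neurons of layer $L-1$, with $k$ a
large multiple of $m^2$. At a net point, every $x_i$ almost surely satisfies the gradient condition, so fewer than
$k$ samples have $|z|\le2\zeta$. Finally, $z(x_i;\cdot)$ is $C\sqrt m$-Lipschitz and $C\sqrt m\,\tau\le\zeta$.
This proves (A) and (B).

\emph{Step 2: the wide layer.} Let $\nu=R^{2/3}n$, and note that $\nu\ge n^{2/3}\ge m$. Fix $\theta\in Q(R)$ and a
sample $i$. Write $z=z_{L-1}(x_i)$ and define
\[
 T_i=\{j:\ |z_j^0|\le2R^{2/3}\ \text{ or }\ |z_j-z_j^0|\ge R^{2/3}\}.
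\]
The $z_j^0$ are conditionally independent Gaussians of variance at least $c$. By a Chernoff bound, we may assume
that at most $C\nu$ indices satisfy the first condition. By \eqref{eq:forward}, $\norm{z-z^0}\le CR\sqrt n$, so at
most $C\nu$ indices satisfy the second. Thus the columns of $W_{L-1}$ indexed by $T_i$ have total squared norm at
most $C\nu$. Outside $T_i$, the sample is not critical and $z_j$ has the sign of $z_j^0$.

Let $P^0$ be the initial pattern of sample $i$ in layer $L-1$. Given the hidden layers, $W_{L-1}^0P^0W_L^0$ is
Gaussian with mean square norm at most $C$. So we may assume that its squared norm is at most
$C\log(N/\delta)\le C\nu$. Let $P$ be any diagonal matrix with entries in $[0,1]$ that agrees with $P^0$ outside
$T_i$. Then
\begin{align*}
 W_{L-1}PW_L={}&W_{L-1}^0P^0W_L^0+(W_{L-1}-W_{L-1}^0)P^0W_L^0\\
 &+W_{L-1}P^0(W_L-W_L^0)+W_{L-1}(P-P^0)W_L,
\end{align*}
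and therefore
\begin{equation}\label{eq:wide}
 \norm{W_{L-1}PW_L}^2\le C(\nu+R^2+R^2n/m+\nu)\le C\nu .
\end{equation}

\emph{Step 3: the jump of the Jacobian.} Let $\theta,\theta'\in Q(R)$ be within distance $\tau$, with patterns $D$
and $D'$. These patterns differ only at pairs of a sample and a neuron that are critical at $\theta$. Define
$J(\theta,D')$ by \eqref{eq:jac}. Apart from the patterns, each of its blocks has at most $L$ factors, and their
norms and Lipschitz constants on $Q(R)$ are at most $Cn$. Hence
\[
 \norm{J(\theta,D')-J(\theta',D')}_2\le Cn^L\tau\le\alpha/4 .
\]

We bound the squared Frobenius norm of $J(\theta,D)-J(\theta,D')$ one sample at a time. The block of $W_L$ cancels.
Let $P$ and $P'$ be the two patterns of sample $i$ in layer $L-1$. Both agree with $P^0$ outside $T_i$. For this
sample, the block of $W_{L-1}$ in $J(\theta,D)$ is $f_{L-2}\otimes PW_L$. For $l\le L-2$, the block of $W_l$ is
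$f_{l-1}\otimes M_lW_{L-1}PW_L$. Here $\norm{f_{l-1}}^2\le Cm$, and $M_l$ is a product of weights and patterns of
the narrow layers, with $\norm{M_l}_2\le C$.

By \eqref{eq:wide}, each sample counted in (B) contributes at most $Cm\nu$. For any other sample, the matrices
$M_l$ are the same for $D$ and $D'$. Moreover, $P-P'$ is supported on the set $S_i\subseteq T_i$ of neurons for
which the sample is critical. Such a sample therefore contributes at most
$Cm\nu\sum_{j\in S_i}\norm{(W_L)_{j:}}^2$. By (A), each $j$ lies in at most $Cm^2$ of the sets $S_i$. Since
$\norm{W_L}\le C$, we conclude that
\[
 \norm{J(\theta,D)-J(\theta,D')}^2\le Cm^3R^{2/3}n .
\]
This is at most $\alpha^2/16$ when $R^2\le cm^{-9}\log^{-9/2}N$, which follows from \eqref{eq:R} and the width
condition. So \eqref{eq:jump} holds, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\section{Further Related Work}
For deep ReLU networks with the square loss, convergence at polynomial width was shown in \cite{ALS}, and
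\cite{ZG} reduced the width to order $N^8$. These works give polynomial dependence on the depth and explicit
learning rates, whereas we treat the depth as a constant, as \cite{Ngu} does. For two-layer networks with a frozen
output layer, \cite{MOSW} obtains a width that is quadratic in $N$ using a coupled initialization, and \cite{OS20}
obtains $N^4/n_0^3$ for spherical data. Much smaller widths are possible under additional structure, such as a
classification margin \cite{JT,CCZG} or orthogonal inputs \cite{TBLEL}.

For smooth activations, nearly linear widths were already known \cite{KH,BCZB}. Bombari, Amani and Mondelli
\cite{BAM} even allow widths of order $\sqrt N$, up to logarithms, by duplicating neurons and enlarging the output
variance. These convergence proofs use smoothness and do not cover ReLU. For ReLU, the NTK is known to be well
conditioned at initialization under mild width conditions \cite{NMM,KMM}. Section~\ref{sec:apps} provides such
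bounds on the whole region that GD can reach.

The closest work in spirit is \cite{PC}. It proves convergence of the subgradient flow using the chain rule along
curves of \cite{DDKL}, see also \cite{BP}, and then approximates the flow over a finite time interval. That approach
also covers stochastic gradients, but its step size depends on the accuracy to be reached. Lemma~\ref{lem:chain} is
a discrete form of the same chain rule. Its error scales with the current step length, and hence with the current
residual, which is why one learning rate works for all time. Constant step sizes for general semialgebraic
functions are studied in \cite{CS}, where the rates concern stationarity.

Two questions remain open here. One is whether an inverse polynomial learning rate suffices in
Corollary~\ref{cor:equal} for $L\ge3$, and in Corollary~\ref{cor:single}. The other is whether standard
initialization allows all widths to be $o(N)$ when $n_0=o(N)$.

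\begin{thebibliography}{99}\small
\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{BCZB} A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Neural tangent kernel at initialization: linear width suffices. UAI, 2023.
\bibitem{BP} J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.
\bibitem{BAM} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
\bibitem{Cha} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{Che} J. Cheeger. Quantitative differentiation: a general formulation. Comm. Pure Appl. Math., 2012.
\bibitem{CCZG} Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
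\bibitem{CS} E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{JT} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{KMM} K. Karhadkar, M. Murray, G. Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
\bibitem{KH} K. Kawaguchi, J. Huang. Gradient descent finds global minima for generalizable deep neural networks of practical sizes. Allerton, 2019.
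\bibitem{KM} V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
\bibitem{LZB} C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. Appl. Comput. Harmon. Anal., 2022.
\bibitem{MOSW} A. Munteanu, S. Omlor, Z. Song, D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
\bibitem{Ngu} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021. arXiv:2101.09612.
\bibitem{NM} Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem{NMM} Q. Nguyen, M. Mondelli, G. Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
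\bibitem{OS19} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{OS20} S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
\bibitem{PSG} A. Panigrahi, A. Shetty, N. Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020.
\bibitem{PC} B. Polaczyk, J. Cyranka. Improved overparametrization bounds for global convergence of SGD for shallow neural networks. arXiv:2201.12052.
\bibitem{SST} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{TBLEL} J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazic. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.
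\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{Tro15} J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}, Birkh\"auser, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZG} D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.
\end{thebibliography}

\end{document}
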